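\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof for Distributed Feature Screening\\ via Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Aggregated correlation screening ranks features by a function of U-statistics that are computed on separate data segments and then averaged. Li, Li, Xia and Xu established an exponential error bound for this method whose rate is unaffected by the number of segments. In this paper, we give a short, self-contained proof of their theorem. A deviation event treats all kernel terms alike, so every single term is biased on that event. Combined with $1+x\le e^x$, this gives the tail bound in one line and directly in the required form. The proof needs no representation of a U-statistic as an average over permutations, and no appeal to the inequalities of Jensen, Markov or H\"older. We also make explicit the two-sided moment condition on which the original argument relies, and show that its printed one-sided form is insufficient.
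\end{abstract}

\noindent{\footnotesize {\it Key words}: Feature screening; Distributed U-statistic; Exchangeability; Exponential inequality; Sure screening property.}

\section{Introduction}\label{sec1}

When a dataset has a very large number of features, it is common to begin by discarding those that are only weakly associated with the response. Many measures of association have been used for this purpose. Fan and Lv (2008) worked with the Pearson correlation. Zhu et al.\ (2011) introduced a model-free index. Li, Peng, Zhang and Zhu (2012) used Kendall's $\tau$, and Li, Zhong and Zhu (2012) used the distance correlation. Such methods are justified by bounding the estimation error simultaneously over all features.

For samples too large for one machine, Li, Li, Xia and Xu (2019), hereafter LLXX, introduced aggregated correlation screening (ACS). Their main result, Theorem 1, is an exponential bound on the largest estimation error of ACS. It yields the sure screening property, their Theorem 2. (All references to LLXX are to the arXiv version of March 2019.) Pang and Xia (2024) later carried the method over to partial correlations.

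The substance of the theorem is a tail bound for an average of dependent kernel terms. LLXX obtain it by the method of Hoeffding (1963, Section 5), which is also the simplest earlier route known to us; Pitcan (2017, Lemma 3.1 and Theorem 4.4) gives a streamlined account. One first rewrites the U-statistic, by a counting argument, as an average over $n!$ permutations of means of independent terms. Jensen's inequality then bounds its moment generating function, and Markov's inequality turns this into a tail bound. Other approaches aim at sharper or more general results. Wang, Guo and Ramon (2017) improved the effective sample size using fractional matchings. Ai et al.\ (2026) did the same for finite populations, by an induction with H\"older's inequality. Ke (2026) treated incomplete U-statistics by edge coloring.

In this paper, we bypass the moment generating function of the U-statistic altogether. Write a deviation event as $A=\{\sum_I W_I\ge0\}$, where the $W_I$ are shifted kernel terms. By symmetry, the numbers $E(W_I1_A)$ are all equal, so each is nonnegative. The sum $S$ of \emph{any} selection of the terms therefore satisfies
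\begin{equation}\label{idea}
P(A)\le E\{(1+tS)1_A\}\le Ee^{tS},\qquad t\ge0,
\end{equation}
and we select independent terms. This line replaces all three steps of Hoeffding's method. Since the deviation level is built into $W_I$, one power series estimate then gives the bound in the form stated by LLXX. Finally, a deterministic Lipschitz estimate replaces the seven probability inequalities in their Lemma 1.

Several ingredients are classical. The use of disjoint blocks, and the bound that results from (\ref{idea}), are due to Hoeffding (1963). The symmetry step is a form of the fact that a U-statistic is the conditional expectation of one kernel term given the symmetric events; see Berk (1966). The idea of studying the data on the deviation event, where all observations have the same law, appears in Csisz\'ar (1984). The Lipschitz step is the routine one behind the delta method. Our contribution is the shortcut (\ref{idea}), which we have not seen used for U-statistics, and the proof it provides.

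Section \ref{sec2} recalls the ACS procedure. Section \ref{sec3} gives the conditions and the results, and Section \ref{sec4} concludes. All proofs are in the Appendix; none of them relies on the works cited above.

\section{Methodology}\label{sec2}

\subsection{The screening problem}

Consider a response $Y$ and features $\mathbf X=(X_1,\dots,X_p)^T$, of which $N$ independent and identically distributed (i.i.d.) copies $(Y_i,\mathbf X_i)$ are observed. Denote by $\mathcal M$ the set of indices of the features on which the conditional distribution of $Y$ depends, and put $d=|\mathcal M|$. The association between $Y$ and $X_j$ is measured by
\[
\omega_j=g(\boldsymbol\theta_j),\qquad \boldsymbol\theta_j=(\theta_{j,1},\dots,\theta_{j,s}),
\]
for a fixed function $g$. Each component $\theta_{j,h}$ is the mean of a symmetric kernel $\hat\theta_{j,h}$ in $k_h$ independent copies of $(Y,X_j)$. We write $\hat\theta_{j,h}(I)$ for the value of this kernel on the observations indexed by a set $I$ of size $k_h$, and we put $k=\max_h k_h$.

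\subsection{The aggregated estimator}

The indices $1,\dots,N$ are divided into $m$ segments of size $n=N/m$. For a given $h$, call a set of $k_h$ indices a \emph{block} if it lies within one segment. ACS averages the U-statistics of the $m$ segments, which amounts to averaging the kernel over all blocks:
\begin{equation}\label{ubar}
\bar U_{j,h}=\frac{1}{m\binom{n}{k_h}}\sum_{\text{blocks }I}\hat\theta_{j,h}(I).
\end{equation}
For a threshold $\gamma>0$, the estimated correlations and the retained features are
\[
\widetilde\omega_j=g(\bar U_{j,1},\dots,\bar U_{j,s}),\qquad
\widetilde{\mathcal M}=\{j:\widetilde\omega_j\ge\gamma\}.
\]
If $g$ is undefined at the estimated components, $\widetilde\omega_j$ may be given any value.

\section{Theoretical Analysis}\label{sec3}

We work under the three conditions of LLXX, written in the form in which their proofs use them. None of the constants depends on $j$, $p$, $m$ or $n$.

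\begin{enumerate}
\item[C1] For some $\kappa_0>0$ and $D\ge1$, we have $E\exp(\kappa_0|\hat\theta_{j,h}-\theta_{j,h}|)\le D$ for all $j$ and $h$.

\item[C2] The function $g$ is built from its arguments and constants by finitely many sums, differences, products, quotients, absolute values and square roots. For some $a,b>0$, each $\boldsymbol\theta_j$ lies in $[-a,a]^s$, and at $\boldsymbol\theta_j$ every radicand and the absolute value of every denominator is at least $b$.

\item[C3] For some $c>0$ and $\tau\in(0,1/2)$, we have $\omega_j\ge2cN^{-\tau}$ for all $j\in\mathcal M$.
\end{enumerate}

Two points are implicit in the printed conditions of LLXX. The first is uniformity in $j$. For a fixed finite set of features, $D$, $a$ and $b$ exist as soon as the expectations are finite, the denominators nonzero and the radicands positive. When $p$ grows, the original proof also needs common bounds in order to use one constant for all features; the bounds in C2 are those of its Lemma 1 and the proof of that lemma.

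The second point is that C1 is two-sided. LLXX print it as $E\exp(\kappa\hat\theta_{j,h})<\infty$ for $0\le\kappa\le\kappa_0$, but they treat the lower tail in the same way as the upper one, which requires negative $\kappa$. Pang and Xia (2024, Condition 1) include both an absolute value and a uniform bound. Nothing is lost by this reading. A remark at the end of the Appendix shows that C1 follows from the conclusion of Proposition 1 of LLXX, so it holds whenever their argument is valid. The same remark shows that the theorem is false under the one-sided condition alone.

We begin with the component estimators.

\begin{proposition}\label{prop1}
Assume C1. Given $\delta_0>0$, put $B=De^{\kappa_0\delta_0}$ and $c_0=\kappa_0^2/(2B)$. Then, for all $j$, $h$, $n\ge k_h$ and $\varepsilon\in(0,\delta_0]$, we have $c_0\varepsilon^2/2<1$ and
\[
P(|\bar U_{j,h}-\theta_{j,h}|\ge\varepsilon)\le2(1-c_0\varepsilon^2/2)^{m\lfloor n/k_h\rfloor}.
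\]
\end{proposition}

This is Proposition 1 of LLXX, with an explicit constant. Apart from union bounds, it contains all the probability needed for their main theorem, which reads as follows.

\begin{theorem}\label{thm1}
Assume C1--C3. There is $\eta>0$, depending only on $g$, $s$, $\kappa_0$, $D$, $a$, $b$ and $c$, such that whenever $n\ge k$,
\[
P\Big(\max_{1\le j\le p}|\widetilde\omega_j-\omega_j|\ge cN^{-\tau}\Big)\le\eta p\,(1-N^{-2\tau}/\eta)^{m\lfloor n/k\rfloor}.
\]
\end{theorem}

Because $m\lfloor n/k\rfloor\ge N/(2k)$, the right side tends to zero when $\log p=o(N^{1-2\tau})$, however many segments are used. Applying the same estimate to the relevant features only gives the sure screening property.

\begin{theorem}\label{thm2}
Assume C1--C3 and $n\ge k$, and take $\gamma=cN^{-\tau}$. With the same $\eta$,
\[
P(\mathcal M\subseteq\widetilde{\mathcal M})\ge1-\eta d\,(1-N^{-2\tau}/\eta)^{m\lfloor n/k\rfloor}.
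\]
\end{theorem}

\section{Concluding Remarks}\label{sec4}

We have derived the error bound of LLXX from a symmetry of the deviation event and elementary bounds on the exponential function. The division of the data enters through two facts only: any block can be relabeled as any other, and there are $m\lfloor n/k_h\rfloor$ disjoint blocks. This explains why the number of segments has so little influence on the bound.

The algebraic form of $g$ plays almost no role. The same proof covers any $g$ that is locally Lipschitz on an open set, provided the $\boldsymbol\theta_j$ stay in a fixed compact subset. LLXX conjectured that ACS remains effective for more complicated $g$, and for this class no further argument is needed.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Proposition \ref{prop1}.}
For real $x$ and $0\le t\le1$,
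\begin{equation}\label{exp}
1+tx\le e^{tx}\le1+tx+t^2e^{|x|}.
\end{equation}
The upper bound holds because $(tx)^q/q!\le t^2|x|^q/q!$ for every $q\ge2$.

Fix $j$, $h$ and a sign $\sigma\in\{-1,1\}$. For each block $I$, put
\[
W_I=\kappa_0\big[\sigma\{\hat\theta_{j,h}(I)-\theta_{j,h}\}-\varepsilon\big].
\]
Then $EW_I=-\kappa_0\varepsilon$, and $Ee^{|W_I|}\le B$ by C1. By (\ref{ubar}), the event to be bounded is
\[
A=\{\sigma(\bar U_{j,h}-\theta_{j,h})\ge\varepsilon\}=\Big\{\sum_I W_I\ge0\Big\}.
\]
Any block can be carried to any other by permuting the segments and the indices within them. Such a relabeling changes neither the law of the data nor the event $A$. Hence the numbers $E(W_I1_A)$ are all equal. Their sum is $E(1_A\sum_IW_I)\ge0$, so
\begin{equation}\label{sym}
E(W_I1_A)\ge0\quad\text{for every block }I.
\end{equation}

Choose $\lfloor n/k_h\rfloor$ disjoint blocks in each segment, and let $S$ be the sum of $W_I$ over these $M=m\lfloor n/k_h\rfloor$ blocks. Its terms are i.i.d. By (\ref{sym}) and (\ref{exp}), for $0\le t\le1$,
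\[
P(A)\le E\{(1+tS)1_A\}\le Ee^{tS}=(Ee^{tW_I})^M\le(1-t\kappa_0\varepsilon+t^2B)^M .
\]
Take $t=\kappa_0\varepsilon/(2B)$, which is at most $1$ since $B\ge e^{\kappa_0\varepsilon}$. The last base becomes $1-c_0\varepsilon^2/2$, and it is positive because it is at least $Ee^{tW_I}$. Adding the bounds for the two signs finishes the proof. \hfill$\Box$

\bigskip
The passage from the components to the correlations is deterministic.

\begin{lemma}\label{lem1}
Assume C2 and let $c>0$. There is $L\ge1$, depending only on $g$, $a$, $b$ and $c$, with the following property. For all $j$ and $0<\delta\le c$, if $\|u-\boldsymbol\theta_j\|_\infty<\delta/L$, then $g(u)$ is defined and $|g(u)-\omega_j|<\delta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem1}.}
Let $G\subseteq\mathbb R^s$ be the set where all denominators in $g$ are nonzero and all radicands are positive. Let $K\subseteq G$ be the set of points obeying the bounds that C2 imposes on $\boldsymbol\theta_j$. Each of the six operations is locally Lipschitz on its open domain and adds at most one closed constraint to the definition of $K$. By induction over the operations, $G$ is open, $g$ is locally Lipschitz on $G$, and $K$ is compact.

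For some $r>0$, the closed $r$-neighborhood of $K$ in the norm $\|\cdot\|_\infty$ is therefore a compact subset of $G$, and $g$ is Lipschitz on it. Take $L\ge\max\{1,c/r\}$ to be a Lipschitz constant there. Since $\boldsymbol\theta_j\in K$ and $\delta/L\le r$, the claim follows. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
By Lemma \ref{lem1}, $|\widetilde\omega_j-\omega_j|\ge cN^{-\tau}$ forces $|\bar U_{j,h}-\theta_{j,h}|\ge cN^{-\tau}/L$ for at least one $h$. Apply Proposition \ref{prop1} with $\delta_0=c$, use $k_h\le k$, and sum over $h$. This gives
\begin{equation}\label{single}
\begin{split}
P(|\widetilde\omega_j-\omega_j|\ge cN^{-\tau})
&\le2s\Big(1-\frac{c_0c^2}{2L^2}N^{-2\tau}\Big)^{m\lfloor n/k\rfloor}\\
&\le\eta\,(1-N^{-2\tau}/\eta)^{m\lfloor n/k\rfloor},
\end{split}
\end{equation}
where $\eta=\max\{2s,\,2L^2/(c_0c^2)\}$. Now sum over $j=1,\dots,p$. \hfill$\Box$

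\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
If $j\in\mathcal M$ is not retained, then C3 gives $\omega_j-\widetilde\omega_j>cN^{-\tau}$. Sum (\ref{single}) over the $d$ indices in $\mathcal M$. \hfill$\Box$

\bigskip
\noindent{\bf Remark on Condition C1.}
The two facts below justify the form of C1 adopted in Section \ref{sec3}. They are not used in the proofs above.

\smallskip
(i) \emph{The conclusion of Proposition \ref{prop1} implies C1.} Suppose it holds at $\varepsilon=1$ with some $\rho=1-c_0/2\in(0,1)$ that is independent of $j$, $h$, $m$ and $n$. Take $n=k_h$. Then $m(\bar U_{j,h}-\theta_{j,h})$ is a sum $T_m=\xi_1+\dots+\xi_m$ of i.i.d.\ copies of $\hat\theta_{j,h}-\theta_{j,h}$. Since $\xi_{m+1}=T_{m+1}-T_m$, for every $m\ge1$ we have
\[
P(|\xi_1|\ge2m+1)\le P(|T_m|\ge m)+P(|T_{m+1}|\ge m+1)\le4\rho^m .
\]
This geometric tail gives C1, with $\kappa_0$ and $D$ depending only on $\rho$.

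\smallskip
(ii) \emph{Theorem \ref{thm1} fails under the one-sided condition.} Take $p=s=k=1$, $g(u)=|u|$ and the kernel $X_1Y$. Let $Y$ be uniform on $\{-1,1\}$ and let $X_1=-VY$, where $V$ is independent of $Y$ and $P(V\ge x)=x^{-3}$ for $x\ge1$. The kernel equals $-V$, so its moment generating function is finite at every $\kappa\ge0$. Also $\omega_1=3/2$, so C2 holds and C3 holds with $c=1/2$.

Here $\widetilde\omega_1$ is the sample mean of $V_1,\dots,V_N$, and thus
\[
P(|\widetilde\omega_1-\omega_1|\ge cN^{-\tau})\ge P(V_1\ge2N)=(2N)^{-3}.
\]
For any fixed $\eta$ and all large $N$, this exceeds $\eta\exp(-N^{1-2\tau}/\eta)$, and hence also the bound in Theorem \ref{thm1}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item Ai, J., Chen, Y., Ku\v{z}elka, O., and Wang, Y. (2026), ``Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics,'' arXiv:2611.10551.

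\item Berk, R. H. (1966), ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Annals of Mathematical Statistics}, 37, 51--58.

\item Csisz\'ar, I. (1984), ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Annals of Probability}, 12, 768--793.

\item Fan, J., and Lv, J. (2008), ``Sure independence screening for ultrahigh dimensional feature space,'' \emph{Journal of the Royal Statistical Society, Series B}, 70, 849--911.

\item Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\item Ke, Z. T. (2026), ``Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs,'' arXiv:2607.17048.

\item Li, G., Peng, H., Zhang, J., and Zhu, L. (2012), ``Robust rank correlation based screening,'' \emph{Annals of Statistics}, 40, 1846--1877.

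\item Li, R., Zhong, W., and Zhu, L. (2012), ``Feature screening via distance correlation learning,'' \emph{Journal of the American Statistical Association}, 107, 1129--1139.

\item Li, X., Li, R., Xia, Z., and Xu, C. (2019), ``Distributed feature screening via componentwise debiasing,'' arXiv:1903.03810. Journal version: \emph{Journal of Machine Learning Research}, 21(24), 1--32, 2020.

\item Pang, N., and Xia, X. (2024), ``Distributed conditional feature screening via Pearson partial correlation with FDR control,'' arXiv:2403.05792.

\item Pitcan, Y. (2017), ``Concentration inequalities for U-statistics: a survey with explicit constants,'' arXiv:1712.06160, revised version.

\item Wang, Y., Guo, Z.-C., and Ramon, J. (2017), ``Learning from networked examples,'' \emph{Proceedings of Machine Learning Research}, 76, 641--666.

\item Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011), ``Model-free feature screening for ultrahigh-dimensional data,'' \emph{Journal of the American Statistical Association}, 106, 1464--1475.

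\end{list}

\end{document}
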